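\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,enumitem}
\setlist[enumerate]{label=\textit{(\roman*)},ref=(\roman*)}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{lemma}[dfn]{Lemma}
\newtheorem{rmk}[dfn]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^1}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cone}{\mathscr{C}}
\newcommand{\Rot}{\mathscr{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Per}{Per}

\title[A singular minimiser of nonlocal perimeter in the plane]{A singular cone minimises nonlocal perimeter in the plane: a sharp threshold \emph{via} calibrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
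Halfspaces minimise the nonlocal perimeter associated with any admissible kernel $K$. In the plane, they are known to be the only nontrivial entire minimisers when $K$ is positive and satisfies suitable bounds on its derivatives. We show that positivity alone is not enough. For $s\le 2/5$ and $p<1/s$, we construct a weight $a\in L^p(\Sph)$, $a\ge1$, such that a cone bounded by three concurrent lines is a minimiser for $K(z)=a(z/|z|)|z|^{-2-s}$. The exponent is sharp: for every $s\in(0,1)$, if $a\in L^{1/s}(\Sph)$ and $a\geq1$, then nontrivial entire minimisers are halfplanes. We prove the same classification for every positive kernel with finite first moment. Neither result requires any continuity of $K$.
\end{abstract}

\maketitle

\section{Introduction}

We consider an even measurable kernel $K\colon\R^2\to[0,+\infty]$ such that
\begin{equation}\label{eq:summ}
\int (1\wedge|z|)K(z)\de z<+\infty .
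\end{equation}
For a ball $\Omega$ and a measurable $u\colon\R^2\to[0,1]$, we set
\begin{equation}\label{eq:J}
J_K(u;\Omega)\coloneqq\frac12\iint_{(\Omega^c\times\Omega^c)^c}K(y-x)|u(y)-u(x)|\de y\de x .
\end{equation}
When $u=\chi_E$, this is the nonlocal perimeter of $E$ in $\Omega$. We call $E$ an \emph{entire minimiser} if, in every ball, its energy is finite and is the least possible for its exterior datum. In this note we ask for which kernels halfplanes are the only nontrivial entire minimisers.

The theory began with the work of Caffarelli, Roquejoffre, and Savin \cite{CRS} on the kernel $|z|^{-d-s}$ in $\R^d$, with $s\in(0,1)$. For this kernel, Savin and Valdinoci \cite{SV} proved that planar minimising cones are flat, and the classification of entire minimisers in the plane follows. Cinti, Serra, and Valdinoci \cite{CSV} reached the same conclusion for anisotropic kernels, under bounds on the first and second derivatives of $K$. Singular minimising cones for the isotropic kernel have been found recently in dimensions seven and eight \cite{Pal,NP,dPW}.

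On the other hand, Pagliari \cite{P} showed by a calibration that halfspaces are minimisers under the sole assumption \eqref{eq:summ}; see also Cabr\'e \cite{C}. One might then expect that, in the plane, the converse holds for every positive kernel. Our first result is that it does not. Let
\[
\Cone\coloneqq\{x\in\R^2: x_2(3x_1^2-x_2^2)>0\}
\]
be the union of three alternate sectors of opening $\pi/3$.

\begin{thm}\label{stm:cone}
Let $0<s\le 2/5$ and $1\le p<1/s$. There is an even function $a\in L^p(\Sph)$, with $a\ge1$, such that $\Cone$ is an entire minimiser for
\[
K(z)=a(z/|z|)\,|z|^{-2-s}.
\]
Moreover, $\Cone$ is the only minimiser with its exterior datum: there is $c>0$ such that
\[
J_K(v;\Omega)-J_K(\chi_\Cone;\Omega)\ge c\int|v-\chi_\Cone|\,\frac{\dist(x,\partial\Cone)^{1-s}}{|x|}\de x
\]
for every ball $\Omega$ and every measurable $v\colon\R^2\to[0,1]$ with $v=\chi_\Cone$ in $\Omega^c$.
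\end{thm}

Our second result shows that the example cannot be improved to $p=1/s$, and that it needs heavy tails.

\begin{thm}\label{stm:flat}
Suppose that one of the following holds:
\begin{enumerate}
\item\label{it:frac} for some $s\in(0,1)$, $\lambda>0$, and $a\in L^{1/s}(\Sph)$,
\begin{equation}\label{eq:frac}
\lambda\le |z|^{2+s}K(z)\le a(z/|z|)\qquad\text{for a.e. }z;
\end{equation}
\item\label{it:mom} $K>0$ a.e. and $\int|z|K(z)\de z<+\infty$.
\end{enumerate}
Then, up to null sets, the entire minimisers are $\emptyset$, $\R^2$, and the halfplanes.
\end{thm}

Thus, for $s\le2/5$, the planar classification holds for all weights $a\ge1$ in $L^p(\Sph)$ if and only if $p\ge1/s$. For $s>2/5$ we prove only that the condition is sufficient, and we do not know whether it is necessary. The moment condition in \ref{it:mom} is the one under which the scaling limit of $J_K$ is computed in \cite{P}.

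The note is organised as follows. After fixing the notation, in Section \ref{sec:cone} we prove Theorem \ref{stm:cone} by building a calibration line by line. Section \ref{sec:flat} contains the proof of Theorem \ref{stm:flat}. It follows the sliding scheme of \cite{SV,CSV}, where the cost of a deformation is estimated by differentiating $K$ twice. We replace that step with a comparison between a minimiser and its mollifications, and with a second order estimate in which $K$ is not differentiated.

\subsection{Set-up and notations}

All sets and functions are Lebesgue measurable, and pointwise statements are meant almost everywhere. We write $|A|$ for the measure of $A$ and $B_r(x)$ for the open ball, with $B_r\coloneqq B_r(0)$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. Positive constants $c,C$ may change from line to line. We use \eqref{eq:summ} and \eqref{eq:J} in any dimension $d$, in particular for $d=1$.

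A \emph{competitor} for $u$ in $\Omega$ is a function $v$ with values in $[0,1]$ such that $v=u$ in $\Omega^c$. For $\eta\ge0$, we say that $u$ is an \emph{$\eta$-minimiser} in $\Omega$ if $J_K(u;\Omega)$ is finite and
\[
J_K(u;\Omega)\le J_K(v;\Omega)+\eta\qquad\text{for all competitors }v.
\]
So $E$ is an entire minimiser when $\chi_E$ is a $0$-minimiser in every ball. Because of the coarea formula
\[
J_K(v;\Omega)=\int_0^1J_K(\chi_{\{v>t\}};\Omega)\de t,
\]
it makes no difference to test with sets only. Comparing with $E\setminus\Omega$, we see that an entire minimiser satisfies
\begin{equation}\label{eq:energy}
J_K(\chi_E;\Omega)\le J_K(\chi_\Omega;\Omega).
\end{equation}
Halfplanes are entire minimisers by \cite[Theorem 1.1]{P}, after translating and rescaling.

We denote by $\Per(E;\Omega)$ the classical perimeter, and we refer to \cite{AFP} for the slicing of sets of finite perimeter. We also need the fractional isoperimetric inequality on the line, see \cite{FS}: if $A\subset\R$ has finite measure, then
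\begin{equation}\label{eq:isop}
\int_A\int_{A^c}\frac{\de t'\de t}{|t'-t|^{1+s}}\ge\frac{2|A|^{1-s}}{s(1-s)},
\end{equation}
with equality for intervals.

\section{A singular cone \emph{via} calibrations}\label{sec:cone}

We use the calibrations of \cite{P,C}, without asking that their divergence vanishes. A sign condition on the divergence is enough, as for the subcalibrations of De Philippis and Paolini \cite{DP}; see \cite{Pal,NP} for the nonlocal setting.

\begin{dfn}
Let $E\subset\R^d$ and $\sigma\coloneqq2\chi_E-1$. A function $\zeta\colon\R^d\times\R^d\to[-1,1]$ is \emph{adapted} to $E$, with \emph{divergence} $V$, if the following hold:
\begin{enumerate}
\item $\zeta(y,x)=-\zeta(x,y)$;
\item $\zeta(x,y)=\sigma(y)$ whenever $\sigma(x)\ne\sigma(y)$;
\item the functions $V_r(x)\coloneqq\int_{|y-x|>r}K(y-x)\zeta(x,y)\de y$ converge to $V$ in $L^1_{\rm loc}$ as $r\to0^+$.
\end{enumerate}
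\end{dfn}

\begin{lemma}\label{stm:crit}
Let $\zeta$ be adapted to $E$, and let $J_K(\chi_E;\Omega)<+\infty$. Then, for every competitor $v$,
\[
J_K(v;\Omega)-J_K(\chi_E;\Omega)\ge\int|v-\chi_E|\,\sigma V\de x .
\]
If $\sigma$ is constant on a set $I$ and $\zeta=0$ on $I\times I$, we may add to the right-hand side the term $\frac12\int_I\int_IK(y-x)|v(y)-v(x)|\de y\de x$.
\end{lemma}

\begin{proof}
Put $f\coloneqq v-\chi_E$, so that $-f=\sigma|f|$. We have
\[
|v(y)-v(x)|-|\chi_E(y)-\chi_E(x)|\ge\zeta(x,y)(f(y)-f(x)),
\]
and on $I\times I$ the two sides differ by $|v(y)-v(x)|$. We multiply by $\frac12K(y-x)$ and integrate over $\{|y-x|>r\}$. By antisymmetry, the right-hand side gives $-\int fV_r$. We conclude by letting $r\to0^+$.
\end{proof}

In the rest of this Section, $\sigma\coloneqq2\chi_\Cone-1$, $v$ is a competitor for $\chi_\Cone$ in $\Omega$, and $\Rot$ is the rotation by $2\pi/3$, which preserves $\Cone$.

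\begin{rmk}[The mechanism]
The phase of a point is decided by a majority vote:
\[
\sigma(x)=\sign x_2+\sign(\Rot x)_2+\sign(\Rot^{-1}x)_2 .
\]
Consider the three lines through $x$ that are parallel to those of $\partial\Cone$. Each of them has both ends in the same phase, and these phases are the three terms above. If $K$ is concentrated near these directions and decays slowly, two lines push $x$ towards its own phase and only one pushes it away. The delicate region is the vicinity of $\partial\Cone$, where the singularity of the weight $a$ is needed.
\end{rmk}

We first estimate the effect of the isotropic kernel. We set $\vartheta(x)\coloneqq\dist(x,\partial\Cone)/|x|$.

\begin{lemma}\label{stm:iso}
For $K(z)=|z|^{-2-s}$ we have
\[
J_K(v;\Omega)-J_K(\chi_\Cone;\Omega)\ge-C\int|v-\chi_\Cone|\,|x|^{-s}\vartheta(x)^{1-s}\de x .
\]
\end{lemma}

\begin{proof}
In polar coordinates, let $U\coloneqq|x|\sin3\theta$. This function is Lipschitz and, away from the origin, smooth with $|\nabla U|\ge1$. Its sign is $\sigma$, and $|U|$ is comparable to the distance from $\partial\Cone$. We take $\zeta(x,y)\coloneqq\sign(U(y)-U(x))$. By homogeneity, it suffices to consider $|x|=1$.

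For $|z|\le1/2$, we have $\zeta(x,x+z)=\sign(\nabla U(x)\cdot z)$ unless $|\nabla U(x)\cdot z|\le C|z|^2$. Hence $V(x)$ exists and
\begin{equation}\label{eq:near}
|V(x)-V_r(x)|\le Cr^{1-s}\qquad\text{for } r\le1/2 .
\end{equation}
By scaling, $|V_r(x)|\le C|x|^{-s}$ for all $x$ and $r$, so $\zeta$ is adapted.

It remains to prove $|V(x)|\le C\vartheta^{1-s}$ when $|x|=1$ and $\vartheta=\vartheta(x)$ is small. If $\bar x$ is the projection of $x$ on $\partial\Cone$, then
\[
|U(x+z)-U(x)-U(\bar x+z)|\le C\vartheta\,(1\wedge|z|).
\]
Thus $\zeta(x,x+z)=\sigma(\bar x+z)$ unless $\dist(\bar x+z,\partial\Cone)\le C\vartheta(1\wedge|z|)$. The integral of $K$ over the exceptional $z$ with $|z|>\vartheta$ is at most $C\vartheta^{1-s}$. Since $\sigma$ is odd under the reflection in the line through $0$ and $\bar x$, we get $|V_\vartheta(x)|\le C\vartheta^{1-s}$. Now \eqref{eq:near} and Lemma \ref{stm:crit} give the claim.
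\end{proof}

We turn to the main part of the kernel. Given $s$ and $p$ as in Theorem \ref{stm:cone}, we put $\xi_*\coloneqq1/\sqrt3$ and we fix $\beta,\kappa>0$ and $\xi_0\in(0,\xi_*)$ such that
\begin{equation}\label{eq:param}
\beta>1-\frac1p,\qquad \beta(1+\kappa)<1-s,\qquad 2(1-s)\Big(\frac{2\xi_0}{\sqrt3}\Big)^s>1 .
\end{equation}
The first two conditions are compatible because $p<1/s$. The third holds for $\xi_0$ close to $\xi_*$: indeed, $2(1-s)(2/3)^s$ decreases with $s$, and it exceeds $1$ at $s=2/5$ because $(6/5)^5>9/4$.

For $\delta\in(0,1/8]$, we define
\[
b(m)\coloneqq\frac{\beta}{2}\,\delta^{-\beta}|m|^{\beta-1}\chi_{(-\delta,\delta)}(m),
\qquad
K_\delta(z)\coloneqq b(z_2/z_1)\,|z_1|^{-2-s}.
\]
The function $b$ is an even probability density in $L^p(\R)$, and we write $\langle\,\cdot\,\rangle$ for the average in $m$ with respect to it. We also set
\[
N(t)\coloneqq\int_{-t}^tb(m)\de m=\Big(1\wedge\frac t\delta\Big)^\beta .
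\]
Then $N(lt)\le l^\beta N(t)$ for $l\ge1$, and the integral of $b$ over any interval of length $2t$ is at most $N(t)$. Lastly, we put
\[
\xi(x)\coloneqq|x_1|/|x_2|,\qquad\alpha(x)\coloneqq|\xi(x)-\xi_*|,
\]
so that $\sigma=\sign(x_2)\sign(\xi-\xi_*)$.

\begin{lemma}\label{stm:hor}
There is $G\in L^1_{\rm loc}(\R^2)$, homogeneous of degree $-s$ and even in each variable, such that
\begin{equation}\label{eq:G}
J_{K_\delta}(v;\Omega)-J_{K_\delta}(\chi_\Cone;\Omega)\ge\int|v-\chi_\Cone|\,G\de x
\end{equation}
for all $\Omega$ and $v$. Moreover, with constants independent of $\delta$, the following hold:
\begin{enumerate}
\item\label{it:axis} $G(1,\eps)\ge cN(\eps)-C\eps$ for $0<\eps\le1/4$;
\item\label{it:oblique} in the region where $\xi_0<\xi<1$ and $1/2\le|x|\le2$,
\[
|G-\sign(\xi-\xi_*)F|\le C\alpha^\beta,
\]
for a function $F$ that is even in each variable and satisfies $|\nabla F|\le C$;
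\item\label{it:limit} as $\delta\to0^+$, $G$ converges uniformly on compact subsets of $\{x_2\ne0\}$ to
\[
G_0(x)\coloneqq\frac2s\cdot
\begin{cases}
\sign(\xi-\xi_*)\,(2|x_1|)^{-s}&\text{if }\xi>\xi_0,\\
-(1-s)^{-1}(2\xi_0|x_2|)^{-s}&\text{if }\xi<\xi_0 .
\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: construction of $G$.}
For $z=(h,mh)$ we have
\[
K_\delta(z)\de z=b(m)\,k(h)\de h\de m,\qquad k(h)\coloneqq|h|^{-1-s}.
\]
Therefore $J_{K_\delta}$ is the integral, with respect to $b(m)\de m\de q$, of the one-dimensional energies $J_k$ on the lines $L=\{x_2=mx_1+q\}$. We parametrise these lines, and measure lengths on them, by the first coordinate.

Fix $L$ with $|m|<\delta$ and $q\ne0$. For $0<r\le1$, the set $L\cap\{\xi<r\}$ is the interval with endpoints
\begin{equation}\label{eq:ends}
-\frac{qr}{1+mr}\qquad\text{and}\qquad\frac{qr}{1-mr},
\end{equation}
and on it $x_2$ has the sign of $q$. We set
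\[
S\coloneqq L\cap\{\xi>1\},\qquad T\coloneqq L\cap\{\xi<1\},\qquad I\coloneqq L\cap\{\xi<\xi_0\},
\]
and $W(x)\coloneqq x_2|x_1|^\kappa$. We define an antisymmetric function on $L\times L$ by
\[
\zeta(x,y)\coloneqq
\begin{cases}
\sign(W(y)-W(x))&\text{if }x,y\in S,\\
0&\text{if }x,y\in I,\\
\sign(q)\sign(\xi(y)-\xi(x))&\text{for the other pairs }x,y\in T,\\
\sigma(y)&\text{if }x\in S,\ y\in T,\ |x_2|<\delta\alpha(y)|x_1|,\\
-\sigma(x)&\text{if }x\in S,\ y\in T,\ |x_2|\ge\delta\alpha(y)|x_1|.
\end{cases}
\]
In each case $\zeta(x,y)=\sigma(y)$ when $\sigma(x)\ne\sigma(y)$.

The restriction of $W$ to $S$ has at most one critical point. Let $Z$ consist of this point and of the endpoints of $T$ and $I$. For $|h|<\dist(x,Z)$, the function $h\mapsto\zeta(x,x+(h,mh))$ is odd. Hence the truncated divergences converge pointwise and are bounded by $\frac2s\dist(x,Z)^{-s}$. It follows that $\zeta$ is adapted to $\Cone\cap L$; let $V_L$ be its divergence.

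Put $f\coloneqq|v-\chi_\Cone|$ and $\Lambda\coloneqq\frac{2}{s(1-s)}|I|^{-s}$. By \eqref{eq:isop} and the coarea formula, the energy of $(1-f)\chi_I$ is at least $\Lambda\int_I(1-f)$, with equality when $f=0$. Subtracting the two relations, we find
\[
\frac12\int_I\int_Ik(y_1-x_1)|v(y)-v(x)|\de y_1\de x_1\ge\int_If(x)\Big(\int_{L\setminus I}k(y_1-x_1)\de y_1-\Lambda\Big)\de x_1 .
\]
So, by Lemma \ref{stm:crit}, the difference of the energies on $L$ is at least $\int_LfG_L\de x_1$, where
\[
G_L(x)\coloneqq\sigma(x)V_L(x)+\chi_I(x)\Big(\int_{L\setminus I}k(y_1-x_1)\de y_1-\Lambda\Big).
\]
We let $G(x)\coloneqq\langle G_L(x)\rangle$, where $L$ is now the line through $x$ with slope $m$. Since $|G_L|\le C\dist(\,\cdot\,,Z)^{-s}$ and $Z$ has at most five points, Fubini's theorem applies and yields \eqref{eq:G}. The same domination allows us to exchange the average with the principal value, for a.e. $x$. Homogeneity and evenness follow from the construction.

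\smallskip
\emph{Step 2: the region $\xi<1$.}
Let $x=(x_1,1)$ with $|x_1|<1$, so that $q=1-mx_1>0$. For $y=(x_1+h,1+mh)\in S$ we have $\zeta(x,y)=\sign y_2$, unless
\[
|1+mh|<\delta\alpha(x)|x_1+h| .
\]
This inequality forces $|h|\ge1/(4\delta)$ and $|m+1/h|<2\delta\alpha(x)$. The correction $e_m(x)$ that such points bring to $V_L(x)$ therefore satisfies
\[
\langle|e_m(x)|\rangle\le C\delta^sN(2\delta\alpha(x))\le C\delta^s\alpha(x)^\beta .
\]
Suppose that $|x_1|>\xi_0$. Apart from the correction, $\zeta(x,\cdot\,)$ equals $-1$ on two sets, and $1$ elsewhere. The first is the interval $L\cap\{\xi<|x_1|\}$, which has $x$ as an endpoint and has length $2|x_1|/(1+mx_1)$. The second is the halfline $L\cap\{y_2<0\}$, which lies at distance $1/|m|$. Hence
\[
V_L(x)=\frac2s\Big[\Big(\frac{1+mx_1}{2|x_1|}\Big)^s-|m|^s\Big]+e_m(x).
\]
For $|x_1|<\xi_0$, we obtain in the same way
\[
G_L(x)=-\frac{2|I|^{-s}}{s(1-s)}+\frac2s|m|^s-e_m(x),\qquad |I|=\frac{2\xi_0(1-mx_1)}{1-m^2\xi_0^2}.
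\]
Averaging, we get \ref{it:oblique}, and also \ref{it:limit} in the region $\xi<1$.

\smallskip
\emph{Step 3: proof of \ref{it:limit} in the region $\xi>1$.}
Fix $\eps_0>0$, and let $x=(1,\eps)$ with $\delta<\eps_0\le\eps<1$. We write the points of $L$ as $y=(t,\eps+m(t-1))$. Then
\begin{equation}\label{eq:W}
\sign(W(y)-W(x))=\sign\big(m(t-1)+\eps(1-|t|^{-\kappa})\big).
\end{equation}
On $T$ we have $\zeta(x,\cdot\,)=-1$, and $T\subset(-1-3\delta,1)$ by \eqref{eq:ends}. Thus $\zeta(x,y)=\sign(|t|-1)$, unless
\[
t\in[-1-3\delta,-1]\qquad\text{or}\qquad\eps_0\big|1-|t|^{-\kappa}\big|\le\delta|t-1| .
\]
As $\delta\to0^+$, the exceptional set decreases to $\{\pm1\}$, and it eventually avoids a fixed punctured neighbourhood of $1$. Consequently, uniformly in $\eps$ and $m$,
\[
V_L(x)\to\mathrm{p.v.}\!\int\sign(|t|-1)\,k(t-1)\de t=\frac2s\,2^{-s}.
\]

\smallskip
\emph{Step 4: proof of \ref{it:axis}.}
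Let $x=(1,\eps)$ with $0<\eps\le1/4$. We first compute the value $H(\eps)$ that $G(x)$ would take if $\zeta(x,y)$ were given by \eqref{eq:W} on the whole line. Averaging in $m$, we get
\[
H(\eps)=\mathrm{p.v.}\!\int\sign(|t|-1)\,N(\mu(t))\,k(t-1)\de t,
\qquad
\mu(t)\coloneqq\eps\,\frac{\big|1-|t|^{-\kappa}\big|}{|t-1|}.
\]
We pair $t$ with $1/t$, as is done for the fractional Hardy inequality in \cite{FS}. This alters the interval $\{|t-1|<r\}$ excluded by the principal value by a set of length $O(r^2)$, which has no effect in the limit. Since $\mu(1/t)=|t|^{1+\kappa}\mu(t)$, we find
\begin{align*}
H(\eps)&=\int_{|t|>1}\Big[N(\mu(t))-|t|^{s-1}N\big(|t|^{1+\kappa}\mu(t)\big)\Big]k(t-1)\de t\\
&\ge\int_{|t|>1}N(\mu(t))\Big[1-|t|^{s-1+\beta(1+\kappa)}\Big]k(t-1)\de t .
\end{align*}
The last integrand is nonnegative by \eqref{eq:param}. Keeping only $t\in[2,3]$, we obtain
\begin{equation}\label{eq:H}
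H(\eps)\ge cN(\eps).
\end{equation}

The true $\zeta(x,y)$ differs from \eqref{eq:W} only for $y\in T$. There we have $\sign(W(y)-W(x))\le\sign y_2$, and $\zeta(x,y)=\sigma(y)$ unless $\alpha(y)\le\eps/\delta$. Hence, on $T$,
\begin{equation}\label{eq:loss}
\zeta(x,y)-\sign(W(y)-W(x))\ge-2\sign(q)\chi_{\{\xi<\xi_*\}}(y)-2\chi_{\{\alpha\le\eps/\delta\}}(y).
\end{equation}
Here $q=\eps-m$, and $T\subset(-1/2,1/2)$, so $k(t-1)$ is bounded on $T$. By \eqref{eq:ends}, the set $T\cap\{\alpha\le\eps/\delta\}$ has length at most
\[
C|q|\Big(1\wedge\frac\eps\delta\Big)\le C(\eps+\delta)\Big(1\wedge\frac\eps\delta\Big)\le C\eps .
\]
The first term on the right-hand side of \eqref{eq:loss} contributes $-2g(m,\eps-m)$, where $g$ is the oriented integral
\[
g(m,q)\coloneqq\int_{-q\xi_*/(1+m\xi_*)}^{q\xi_*/(1-m\xi_*)}k(t-1)\de t .
\]
This function is smooth for $|m|\le1/8$ and $|q|\le3/8$, and $g(-m,-q)=-g(m,q)$. Thus $\langle g(m,-m)\rangle=0$ and $|\langle g(m,\eps-m)\rangle|\le C\eps$. We conclude that $G(1,\eps)\ge H(\eps)-C\eps$, and \ref{it:axis} follows from \eqref{eq:H}.
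\end{proof}

We now add up three rotated copies of $K_\delta$.

\begin{proof}[Proof of Theorem \ref{stm:cone}]
By \eqref{eq:G}, for the kernel $K_\delta+K_\delta\circ\Rot+K_\delta\circ\Rot^{-1}$ the difference of the energies is at least $\int|v-\chi_\Cone|\,\mathscr G$, where
\[
\mathscr G(x)\coloneqq G(x)+G(\Rot x)+G(\Rot^{-1}x).
\]
We claim that, if $\delta$ is small enough,
\begin{equation}\label{eq:claim}
\mathscr G(x)\ge c\,|x|^{-s}\vartheta(x)^{1-s}.
\end{equation}
Both sides are homogeneous and have the symmetries of the regular hexagon, so we may take $x=(1,\eps)$ with $0<\eps\le1/\sqrt3$.

Suppose first that $\eps\le\eps_0$ and $\delta\le\eps_0$, for a small $\eps_0$ to be chosen. The points $\Rot^{\pm1}x$ lie at distance $\eps$ from $(-1/2,\pm\sqrt3/2)$. At the latter two points $\xi=\xi_*$ and $F$ takes the same value. Moreover, $\xi(\Rot^{-1}x)<\xi_*<\xi(\Rot x)$. Lemma \ref{stm:hor}\ref{it:oblique} then gives $G(\Rot x)+G(\Rot^{-1}x)\ge-C\eps^\beta$. Since $N(\eps)\ge(\eps/\eps_0)^\beta$, Lemma \ref{stm:hor}\ref{it:axis} yields
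\[
\mathscr G(1,\eps)\ge(c\,\eps_0^{-\beta}-C)\,\eps^\beta\ge\eps^\beta\ge\eps^{1-s},
\]
provided $\eps_0$ is small. We fix such an $\eps_0$, which does not depend on $\delta$.

For $\eps_0\le\eps\le1/\sqrt3$, by Lemma \ref{stm:hor}\ref{it:limit} it suffices to bound from below the sum formed with $G_0$. At the unit vector of argument $\theta\in(0,\pi/6]$, this sum is at least $2/s$ times
\[
(2\cos\theta)^{-s}+\big(2\cos(\tfrac\pi3-\theta)\big)^{-s}-\frac{\big(2\xi_0\cos(\frac\pi6-\theta)\big)^{-s}}{1-s}.
\]
We have $\cos\theta+\cos(\frac\pi3-\theta)=\sqrt3\cos(\frac\pi6-\theta)$. By convexity, the last display is therefore at least
\[
\big(\cos(\tfrac\pi6-\theta)\big)^{-s}\Big[2\cdot3^{-s/2}-\frac{(2\xi_0)^{-s}}{1-s}\Big].
\]
The bracket is positive by \eqref{eq:param}, and \eqref{eq:claim} is proved.

Finally, we set
\[
K(z)\coloneqq|z|^{-2-s}+M\big(K_\delta(z)+K_\delta(\Rot z)+K_\delta(\Rot^{-1}z)\big).
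\]
This kernel has the required form, because $b\in L^p(\R)$. For $M$ large, \eqref{eq:claim} and Lemma \ref{stm:iso} give the inequality in the statement.
\end{proof}

\begin{rmk}[Singular sets of codimension two]
Let $d\ge3$, write $z=(z',z'')\in\R^2\times\R^{d-2}$, and consider the kernel $a(z'/|z'|)|z|^{-d-s}$, with $a$ and $K$ as above. If $z''=|z'|y$, the associated measure is
\[
K(z')\de z'\,(1+|y|^2)^{-(d+s)/2}\de y .
\]
The second factor is a mixture of centred isotropic Gaussians. Up to a constant, it is thus the law of $Ae$ for every $e\in\Sph$, where $A$ is a random multiple of a standard Gaussian $(d-2)\times2$ matrix. The energy is then an integral of planar energies $J_K$ over the planes $\{x''=Ax'+q\}$, and so $\Cone\times\R^{d-2}$ is an entire minimiser. Its singular set has dimension $d-2$, whereas for the isotropic kernel the dimension is at most $d-3$ \cite{SV}.
\end{rmk}

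\section{Flatness of entire minimisers}\label{sec:flat}

In this Section, $E\subset\R^2$ is an entire minimiser and $u\coloneqq\chi_E$. For any function $g$ and any $h\in\R^2$, we write $g_h\coloneqq g(\,\cdot-h)$.

We start by comparing $u$ with its mollifications. Given a probability density $\rho$, we put $\bar u\coloneqq\rho*u$ and
\begin{gather*}
\mathfrak d(x,z)\coloneqq\int\rho(h)|u_h(x+z)-u_h(x)|\de h-|\bar u(x+z)-\bar u(x)|\ \ge0,\\
\eta(R)\coloneqq\int\Big(1\wedge\frac{|z|}R\Big)K(z)\de z\ \iint\rho(h)\rho(h')\|u_h-u_{h'}\|_{L^1(B_{2R})}\de h\de h' .
\end{gather*}

\begin{lemma}\label{stm:moll}
For every $R>0$,
\begin{equation}\label{eq:defect}
\frac12\int_{B_R}\int_{B_R}K(y-x)\,\mathfrak d(x,y-x)\de y\de x\le\eta(R).
\end{equation}
Moreover, there is an $\eta(R)$-minimiser in $B_{2R}$ that equals $\bar u$ in $B_R$.
\end{lemma}

\begin{proof}
Let $\varphi(x)\coloneqq\big(0\vee(2-|x|/R)\big)\wedge1$ and $v^h\coloneqq\varphi\bar u+(1-\varphi)u_h$. When $\varphi(x)\ge\varphi(y)$, we have
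\begin{align*}
|v^h(y)-v^h(x)|&\le\varphi(y)|\bar u(y)-\bar u(x)|+(1-\varphi(y))|u_h(y)-u_h(x)|\\
&\quad+(\varphi(x)-\varphi(y))|\bar u(x)-u_h(x)| .
\end{align*}
We integrate against $K(y-x)$ and then against $\rho(h)$. All terms are finite by \eqref{eq:energy}, and we obtain
\begin{multline*}
\int\rho(h)\big[J_K(v^h;B_{2R})-J_K(u_h;B_{2R})\big]\de h\\
+\frac12\iint\big(\varphi(x)\wedge\varphi(y)\big)K(y-x)\,\mathfrak d(x,y-x)\de y\de x\le\eta(R).
\end{multline*}
The square bracket is nonnegative, because $u_h$ is a minimiser and $v^h$ is a competitor for it. This proves \eqref{eq:defect}. Also, the bracket is at most $\eta(R)$ for some $h$, and the corresponding $v^h$ is the required function.
\end{proof}

The next estimate was proved in \cite{CSV} under bounds on two derivatives of $K$. We deduce it from \eqref{eq:defect}.

\begin{lemma}\label{stm:BV}
If \eqref{eq:frac} holds with $a\in L^1(\Sph)$, then $\Per(E;B_r(x))\le Cr$ for all $x$ and $r$, where $C$ depends only on $s$, $\lambda$, and $\|a\|_{L^1}$.
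\end{lemma}

\begin{proof}
Condition \eqref{eq:frac} is invariant under scaling, so it suffices to treat $B_1$. In this proof, we write
\[
\|g\|\coloneqq\int|g(x)|e^{-|x|}\de x,\qquad D_zg(x)\coloneqq g(x+z)-g(x-z).
\]
Note that $\|g_h\|\le e^{|h|}\|g\|$. For $0<\tau\le1$, let $\gamma_\tau$ be the centred Gaussian density on $\R$ with variance $\tau^2$, and let $\Gamma_\tau(z)\coloneqq\gamma_\tau(z_1)\gamma_\tau(z_2)$. We define
\[
Q(\tau)\coloneqq\int_{\Sph}\int_0^\infty|\gamma_\tau'(t)|\,\|D_{t\nu}u\|\de t\de\nu=\frac{\sqrt{2\pi}}{\tau}\int\Gamma_\tau(z)\|D_zu\|\de z .
\]
From the ident\[
\partial_\nu(\Gamma_\tau*u)(x)=\int_\R\int_0^\infty\gamma_\tau(r)|\gamma_\tau'(t)|\,D_{t\nu}u(x+r\nu^\perp)\de t\de r
\]
we get
\begin{equation}\label{eq:PQ}
\int_{\Sph}\|\partial_\nu(\Gamma_\tau*u)\|\de\nu\le(1+C\tau)Q(\tau).
\end{equation}
By lower semicontinuity of the total variation, it is enough to show that $Q(2^{-n})$ is bounded.

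Let $\tau\le1/2$ and $\rho\coloneqq\Gamma_{2\tau}$. Then
\[
\|D_zu\|\le(1+C\tau)\big\|\rho*|D_zu|\big\|=(1+C\tau)\big(\|D_z\bar u\|+\|\mathfrak d(\,\cdot-z,2z)\|\big).
\]
Furthermore, $\|D_{t\nu}\bar u\|\le2te^t\|\partial_\nu\bar u\|$ and $\int_0^\infty2te^t|\gamma'_\tau(t)|\de t\le1+C\tau$. Using \eqref{eq:PQ} at scale $2\tau$, we arrive at
\begin{equation}\label{eq:rec}
Q(\tau)\le(1+C\tau)Q(2\tau)+\frac C\tau\int\Gamma_\tau(z)\|\mathfrak d(\,\cdot-z,2z)\|\de z .
\end{equation}
Since $\mathfrak d\le1$, the region $|z|\ge1/2$ contributes at most $C\tau$ to the last term. In the remaining region we use $\Gamma_\tau(z)\le C\tau^sK(2z)$. We apply \eqref{eq:defect} in the unit ball centred at $x_0$, multiply by $e^{-|x_0|}$, and integrate in $x_0$. This gives
\[
\int_{B_1}K(z)\|\mathfrak d(\,\cdot\,,z)\|\de z\le C\iint\rho(h)\rho(h')\|u_h-u_{h'}\|\de h\de h'\le C\tau Q(2\tau).
\]
For the last inequality, observe that $(h+h')/2$ and $(h'-h)/2$ are independent, with density $\Gamma_{\sqrt2\tau}\le2\Gamma_{2\tau}$. Therefore \eqref{eq:rec} becomes
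\[
Q(\tau)\le(1+C\tau^s)Q(2\tau)+C\tau .
\]
Since $Q(1)\le C$, the conclusion follows by iteration.
\end{proof}

We now recall the sliding argument of \cite{SV,CSV}, in a form that suits $\eta$-minimisers. Fix $\omega=|\omega|\nu$, with $\nu\in\Sph$ and $\omega\neq0$, and let $R\ge8|\omega|$. Choose $\psi_1\in C_c^\infty(B_1;[0,1])$ with $\psi_1=1$ in $B_{1/2}$ and $|\nabla\psi_1|\le4$. We put $\psi(x)\coloneqq\psi_1(x/R)$ and consider the diffeomorphisms $\Phi_\pm(x)\coloneqq x\pm\psi(x)\omega$. For $g\colon\R^2\to[0,1]$, we define
\begin{gather*}
g^\pm\coloneqq g\circ\Phi_\pm^{-1},\qquad [g](x,y)\coloneqq|g(y)-g(x)|,\\
\Delta_R(g;z)\coloneqq\int\big([g^+]+[g^-]-2[g]\big)(x,x+z)\de x,\\
X(g;r)\coloneqq\frac12\int_{B_r}\int_{B_r}K(y-x)\big([g]+[g_\omega]-[g\wedge g_\omega]-[g\vee g_\omega]\big)(x,y)\de y\de x .
\end{gather*}
The integrand of $X$ is nonnegative, and it measures how much $g$ crosses its translate.

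\begin{lemma}\label{stm:slide}
If $g$ is an $\eta$-minimiser in a ball $\Omega\supset B_R$, then
\begin{equation}\label{eq:slide}
X(g;R/4)\le3\eta+\frac12\int K(z)\Delta_R(g;z)\de z .
\end{equation}
If $K>0$ a.e. and $X(u;r)=0$ for all $r$ and $\omega$, then $E$ is $\emptyset$, $\R^2$, or a halfplane.
\end{lemma}

\begin{proof}
We abbreviate $J\coloneqq J_K(\,\cdot\,;\Omega)$. Since $g^+=g_\omega$ in $B_{R/4}$,
\begin{align*}
X(g;R/4)&\le J(g)+J(g^+)-J(g\wedge g^+)-J(g\vee g^+)\\
&\le J(g^+)-J(g)+2\eta\ \le\ J(g^+)+J(g^-)-2J(g)+3\eta .
\end{align*}
This is \eqref{eq:slide}.

For $g=u$, the integrand of $X$ equals $2K(y-x)$ when $x\in E\setminus(E+\omega)$ and $y\in(E+\omega)\setminus E$. So, under the second assumption, one of these sets is null for each $\omega$. Hence every distributional derivative $\partial_\nu u$ has a sign. The sets $\{\nu:\partial_\nu u\ge0\}$ and $\{\nu:\partial_\nu u\le0\}$ are closed, opposite to each other, and they cover $\Sph$. They must then meet, and so $u$ is constant in one direction and monotone in the orthogonal one.
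\end{proof}

To estimate $\Delta_R$ we cannot differentiate $K$. We show instead that only pairs of points that are \emph{both} close to the interface contribute. For $\ell>0$, let $S_\ell$ be the set of points $x$ such that $u$ is not a.e. constant on the segment $\{x+t\nu:|t|<2\ell\}$.

\begin{lemma}\label{stm:second}
Let $\ell\coloneqq4|\omega|(1\wedge|z|/R)$. Then
\[
|\Delta_R(u;z)|\le5\,\big|\{x\in S_\ell:\ x+z\in S_\ell,\ \psi(x)\ne\psi(x+z)\}\big| .
\]
\end{lemma}

\begin{proof}
Fix $x_0\in\nu^\perp$, and define
\begin{align*}
U(t)&\coloneqq u(x_0+t\nu),& A_\pm(t)&\coloneqq t\pm|\omega|\psi(x_0+t\nu),\\
\tilde U(t)&\coloneqq u(x_0+z+t\nu),& \tilde A_\pm(t)&\coloneqq t\pm|\omega|\psi(x_0+z+t\nu).
\end{align*}
The derivatives of $A_\pm$ and $\tilde A_\pm$ lie in $[1/2,3/2]$. Moreover, $A_+'+A_-'=\tilde A_+'+\tilde A_-'=2$ and $|A_\pm-\tilde A_\pm|\le\ell$.

For $i,j\in\{0,1\}$ we have $|i-j|=i+j-2ij$. When we insert this in $\Delta_R$, the linear terms cancel after a change of variables. The line through $x_0$ thus contributes $-2Y$, where
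\[
Y\coloneqq\int\Big(\sum_\pm(U\circ A_\pm^{-1})(\tilde U\circ\tilde A_\pm^{-1})-2U\tilde U\Big)\de t .
\]
Consider the compactly supported Lipschitz function
\[
\Theta(t)\coloneqq\sum_\pm\int_{\tilde A_\pm(t)}^{A_\pm(t)}\tilde U\big(\tilde A_\pm^{-1}(r)\big)\de r,
\qquad
\Theta'=\sum_\pm A_\pm'\,\big(\tilde U\circ\tilde A_\pm^{-1}\circ A_\pm\big)-2\tilde U .
\]
Then $Y=\int U\Theta'$ and $|\Theta'|\le2$. The two intervals of integration in $\Theta(t)$ have equal lengths and opposite orientations. Hence $|\Theta|\le\ell$, and $\Theta(t)=0$ if $\tilde U$ is a.e. constant on $(t-2\ell,t+2\ell)$ or if $A_+(t)=\tilde A_+(t)$.

Let $\hat U(t)$ be the mean of $U$ over $(t-\ell,t+\ell)$, so that $|\hat U'|\le1/(2\ell)$. An integration by parts gives
\[
Y=\int\big((U-\hat U)\Theta'-\hat U'\Theta\big)\de t .
\]
The integrand is bounded by $5/2$. It vanishes a.e. on $\{\Theta=0\}$, and at a.e. $t$ such that $U$ is a.e. constant on $(t-2\ell,t+2\ell)$. The statement follows by integrating in $x_0$.
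\end{proof}

\begin{proof}[Proof of Theorem \ref{stm:flat}\ref{it:frac}]
Almost every segment on which $u$ is not constant contains a jump of $u$. By slicing and Lemma \ref{stm:BV},
\begin{equation}\label{eq:mink}
|S_\ell\cap B_r(x)|\le4\ell\Per(E;B_{r+2\ell}(x))\le C\ell r\qquad\text{for }\ell\le r .
\end{equation}
For $r=2^nR$, with $n\in\mathbb Z$, put $\ell_r\coloneqq4|\omega|(1\wedge r/R)$; note that $\ell_r\le r\wedge R$. Lemma \ref{stm:second} and the evenness of $K$ give $\int K|\Delta_R(u;\cdot\,)|\le10\,\Sigma(a)$, where, for $f\ge0$ on $\Sph$,
\[
\Sigma(f)\coloneqq\sum_r\int_{S_{\ell_r}\cap B_R}\int_{B_r\setminus B_{r/2}}\frac{f(z/|z|)}{|z|^{2+s}}\,\chi_{S_{\ell_r}}(x+z)\de z\de x .
\]
We use H\"older's inequality in $z$, with exponent $q\in(1,\infty]$, and we apply \eqref{eq:mink} twice. We get
\[
\Sigma(f)\le C\|f\|_{L^q}\sum_r\ell_rR\,r^{-s}\Big(\frac{\ell_r}r\Big)^{1-1/q}\le C\|f\|_{L^q}\,|\omega|^{2-1/q}R^{1/q-s},
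\]
because the terms decay geometrically on both sides of $r=R$.

For $M>0$, we split $a=(a\wedge M)+(a-M)_+$. We take $q=\infty$ for the first part and $q=1/s$ for the second. By \eqref{eq:slide} with $\eta=0$,
\[
X(u;R/4)\le CM|\omega|^2R^{-s}+C\|(a-M)_+\|_{L^{1/s}}|\omega|^{2-s}.
\]
Letting $R\to\infty$ and then $M\to\infty$, we find that $X(u;r)=0$ for all $r$ and $\omega$. Lemma \ref{stm:slide} concludes the proof.
\end{proof}

Under assumption \ref{it:mom} we have no bound on the classical perimeter. We therefore slide a mollification of $u$ in place of $u$ itself.

\begin{proof}[Proof of Theorem \ref{stm:flat}\ref{it:mom}]
\emph{Step 1: translations by small vectors.}
For $R\ge1$, put
\[
m_R(z)\coloneqq\int_{B_R}|u(x+z)-u(x)|\de x .
\]
By \eqref{eq:energy} and the moment condition, $\int Km_R\le CR$. Choose $c>0$ so that $|\{K<c\}\cap B_3|\le|B_1|/4$. If $|z|\le2$, the set of $y\in B_1$ with $K(y)\wedge K(z-y)\ge c$ has measure at least $|B_1|/2$. Integrating the inequality $m_R(z)\le m_R(y)+m_{R+1}(z-y)$ over this set, we obtain
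\begin{equation}\label{eq:coarse}
m_R(z)\le CR\qquad\text{for }|z|\le2 .
\end{equation}
Let $\rho_\delta$, with $0<\delta\le1$, be standard radial mollifiers supported in $B_\delta$. From \eqref{eq:coarse} we deduce
\begin{equation}\label{eq:grad}
\int_{B_R}|\nabla(\rho_\delta*u)|\de x\le\int|\nabla\rho_\delta(z)|\,m_R(z)\de z\le\frac{CR}\delta .
\end{equation}
The quantity $\eta(R)$ associated with $\rho_\delta$, which we call $\eta_\delta(R)$, satisfies
\begin{equation}\label{eq:eta}
\eta_\delta(R)\le\frac CR\int(\rho_\delta*\rho_\delta)(z)\,m_{2R+1}(z)\de z\le C .
\end{equation}
We take $\rho=\rho_1$ and let $R\to\infty$ in \eqref{eq:defect}. Since $K>0$, it follows that $\mathfrak d(\,\cdot\,,z)\in L^1(\R^2)$ for a.e. $z$. For such $z\in B_2$,
\[
m_R(z)\le|z|\int_{B_{R+3}}|\nabla(\rho_1*u)|\de x+\|\mathfrak d(\,\cdot\,,z)\|_{L^1},
\]
and so $\limsup_{R\to\infty}m_R(z)/R\le C|z|$. By \eqref{eq:coarse}, \eqref{eq:eta}, and Fatou's lemma,
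\begin{equation}\label{eq:small}
\limsup_{R\to\infty}\eta_\delta(R)\le C\delta,
\end{equation}
with $C$ independent of $\delta$.

\smallskip
\emph{Step 2: the cost of sliding.}
Fix $\delta$ and $\omega$, and put $\bar u\coloneqq\rho_\delta*u$. In this step the constants may depend on $\delta$ and $\omega$. For large $R$, Lemma \ref{stm:moll} provides an $\eta_\delta(2R)$-minimiser $g$ in $B_{4R}$ such that $g=\bar u$ in $B_{2R}$. We claim that
\begin{equation}\label{eq:cost}
\lim_{R\to\infty}\int K(z)\Delta_R(g;z)\de z=0 .
\end{equation}

We first show that
\begin{equation}\label{eq:first}
|\Delta_R(g;z)|\le C|z|\qquad\text{for all }z .
\end{equation}
If $|z|>R/2$, this holds because $\|g^\pm-g\|_{L^1}\le C\int_{B_{2R}}|\nabla\bar u|\le CR$, by \eqref{eq:grad}. If $|z|\le R/2$, the integral that defines $\Delta_R$ may be restricted to $B_R\cup(B_R-z)$, which $\Phi_\pm$ maps onto itself. In the term containing $g^\pm$, we substitute $x=\Phi_\pm(x')$. The Jacobian is $1+O(1/R)$, and
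\[
\Phi_\pm^{-1}\big(\Phi_\pm(x')+z\big)=x'+z+t\nu,\qquad|t|\le\frac{8|\omega|}{R}|z| .
\]
Each of these two discrepancies changes the integral by at most $C\frac{|z|}R\int_{B_{2R}}|\nabla\bar u|$, which is bounded by $C|z|$. This proves \eqref{eq:first}.

Next, let $K_0\in C_c^\infty(\R^2)$. A change of variables gives
\[
\int K_0(z)\Delta_R(g;z)\de z=\iint[g](x,y)\big(\Psi(1)+\Psi(-1)-2\Psi(0)\big)\de y\de x,
\]
where, for $|t|\le1$,
\[
\Psi(t)\coloneqq K_0\big(y-x+t(\psi(y)-\psi(x))\omega\big)\big(1+t\omega\cdot\nabla\psi(x)\big)\big(1+t\omega\cdot\nabla\psi(y)\big).
\]
We have $\Psi''=O(R^{-2})$. Also, $\Psi''$ vanishes unless one of $x,y$ lies in $B_R$ and $|y-x|$ is less than a constant that depends on $K_0$. By \eqref{eq:grad}, the integral is thus $O(1/R)$. Together with \eqref{eq:first}, this yields
\[
\limsup_{R\to\infty}\Big|\int K(z)\Delta_R(g;z)\de z\Big|\le C\int|K(z)-K_0(z)|\,|z|\de z,
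\]
with $C$ independent of $K_0$. The right-hand side can be made arbitrarily small, and \eqref{eq:cost} follows.

\smallskip
\emph{Step 3: conclusion.}
Fix $r>0$. For large $R$ we have $X(\bar u;r)\le X(g;R/4)$. By \eqref{eq:slide}, \eqref{eq:small}, and \eqref{eq:cost},
\[
X(\rho_\delta*u;r)\le C\delta,
\]
with $C$ independent of $\delta$. As $\delta\to0^+$, $\rho_\delta*u$ converges to $u$ a.e., and Fatou's lemma gives $X(u;r)=0$. Since $r$ and $\omega$ are arbitrary, Lemma \ref{stm:slide} shows that $E$ is $\emptyset$, $\R^2$, or a halfplane.
\end{proof}

\end{document}
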